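\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\ex{\exists}
\def\fa{\forall}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\NE}{\mathrm{NEXPTIME}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bf The Intractability of Second Order Pattern Matching\\
in Calculi with Dependent Types}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Summary}:
We consider matching between objects of the calculus $\lambda P$ (LF), given in
long normal form, with unknowns of order at most $2$ and all other variables of
order at most $k$. We prove that for every $k\geq 2$ this problem is complete for
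$(k-1)$-$\NE$. The lower bound, a reduction from tiling, holds in the four
calculi of the cube with dependent types.

\section*{Abridged Version}

Dowek \cite{Dowek} proved that third order matching is undecidable in the calculi
with dependent types, by placing a unification problem in the type of an unknown.
(The erratum to his note concerns only its other theorem.) He also proved that
second order matching is decidable in the whole cube \cite{Dowek2}, extending the
algorithm of Huet and Lang \cite{HuetLang}. So the undecidability result cannot be
carried down to second order. We determine how much hardness can.

With simple types, second order matching is NP-complete \cite{Baxter,Hirata}.
Context matching, a close relative, is still NP-complete on terms compressed by
tree grammars \cite{Gascon}. With dependent types we know of no earlier bounds,
except those inherited from the simply typed calculus: NP-hardness, and the
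non-elementary cost of conversion when the order is unbounded \cite{Statman}. We
show that dependent types make matching itself much harder, even when the input is
normal and easy to type.

Let $\M_k$ be the class of matching problems $\langle\Gamma,a,b\rangle$ between
objects of $\lambda P$, written in long normal form, whose existential variables
have order at most $2$ and whose other variables, free or bound, have order at
most $k$.

\begin{theorem}\label{lower}
Let $k\geq 2$. In each calculus of the cube with dependent types, deciding whether
a problem of $\M_k$ has a solution is $(k-1)$-$\NE$-hard. This holds already for
problems in which the universal variables precede the existential ones, the sizes
of $a$ and $b$ are bounded in terms of $k$, and typing can be checked in
polynomial time. For $k=2$ these problems contain no abstraction.
\end{theorem}

\begin{theorem}\label{upper}
Let $k\geq 2$. In $\lambda P$, deciding whether a problem of $\M_k$ has a solution
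is in $(k-1)$-$\NE$.
\end{theorem}

Thus second order matching in $\lambda P$ is $\NE$-complete over algebraic
signatures ($k=2$), and therefore not in NP. It is $2$-$\NE$-complete over
signatures with ordinary binders ($k=3$).

In Dowek's reduction, a constant function erases the unification problem. At
second order there is no such function, and the two sides of the unification
problem must have a prescribed closed instance. We show that unification with a
prescribed instance can tile a torus that grows with this instance. We then show
that the instance need not be written down: it can be hidden in the type of a
subterm of the type of a subterm \dots\ of $b$. For Theorem \ref{upper} we bound
the size of every term that can be hidden in this way.

The pair of equations that forces an unknown to be a projection is taken from
\cite{Dowek}. Routing constraints along a de Bruijn graph is a familiar device,
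see \cite{Polishchuk}. The upper bound uses terms marked with their types, an idea
of \cite{DHW}, and the classical elimination of redexes order by order
\cite{Schwichtenberg}.

\section{Long Normal Forms}

We use the cube of \cite{Barendregt} with the notation of \cite{Dowek}: $[x:T]t$
is an abstraction, $(x:T)T'$ is a product, and equality is $\beta\eta$-conversion.
Every well-typed term has a unique $\eta$-long $\beta$-normal form
\cite{Geuvers,DHW}. Unless we say otherwise, terms are identified with this form.
A bar denotes a finite sequence.

\begin{definition}[Expressions]
An {\it atom} is $\Prop$ or an application $(x~t_1~\dots~t_p)$ of a variable to
all its arguments. The long normal forms of $\lambda P$ that we need are the
{\it objects} $[\bar x:\bar T]r$ and the {\it types} and {\it kinds}
$(\bar x:\bar T)r$, where $r$ is an atom. We call them {\it expressions}. A
variable declared with a kind is a {\it family} variable. Such a variable is never
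bound.

The {\it size} $|e|$ is the number of nodes of $e$. An atom is one node above its
arguments, a product is one node with two children, and a non-empty block
$[\bar x:\bar T]r$ is one node above $\bar T$ and $r$.
\end{definition}

\begin{definition}[Shapes]
The {\it shape} of $(x_1:T_1)\dots(x_p:T_p)r$ is the simple type
$A_1\ra\dots\ra A_p\ra o$, where $A_i$ is the shape of $T_i$. The type $o$ has
order $1$. An expression is {\it well-shaped} if it is simply typed and
$\eta$-long when each variable receives the shape of its declared type, and
$\Prop$ and the products receive the type $o$. Well-typed expressions are
well-shaped.
\end{definition}

We let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-$\NE$ is the
union over $c$ of the classes $\mathrm{NTIME}(\exp_j(n^c))$. Reductions run in
polynomial time.

\section{Quantified Contexts}

The first two definitions are those of \cite{Dowek}.

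\begin{definition}
In a {\it quantified context} $\Gamma$ each variable is universal or existential.
We also call the existential variables {\it unknowns}. A term is {\it closed} if
its free variables are universal and, recursively, have closed types.

An atomic type has {\it order} $1$ if its head is universal, and order $\infty$
otherwise. The order of $\Prop$ is $2$, and
$o((x:T)T')=\max\{1+o(T),o(T')\}$. The order of a variable is that of its type.
\end{definition}

\begin{definition}
A {\it matching problem} $\langle\Gamma,a,b\rangle$ consists of two terms with the
same type in $\Gamma$, the term $b$ being closed. A {\it well-typed substitution}
$\sigma$ replaces some unknowns $f:T$ by terms of type $\sigma T$. These terms may
use the variables that precede $f$, and new unknowns. The resulting context is
written $\sigma\Gamma$. The substitution is a {\it solution} if $\sigma a=b$.
\end{definition}

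\begin{proposition}\label{replace}
Let $f:(\bar x:\bar A)B$ be an unknown such that the $A_i$ and $B$ are atomic
with universal heads, and let $\sigma$ be well-typed. Then
$\sigma f=[\bar x:\sigma\bar A]s_f$ for an atom $s_f$. The long normal form of
$\sigma(f~\bar t)$ is $s_f[\bar x\la\sigma\bar t\,]$, with no further reduction.
\end{proposition}

\begin{proof}
The types $\sigma A_i$ and $\sigma B$ are atomic and keep their heads. So $s_f$
and the $\sigma t_i$ are atoms, and the $x_i$ are never applied. Replacing $x_i$
by $\sigma t_i$ creates no redex and turns no atomic type into a product.
\end{proof}

\section{Proof of the Lower Bound}

In this section the calculus is any calculus of the cube with dependent types.

\begin{definition}
A {\it domino system} is a finite set $D$, with two relations
$H_1,H_2\subseteq D^2$ and an element $\delta_0$. Let $e_1=(1,0)$ and $e_2=(0,1)$.
A {\it tiling of side $M$} is a map $\tau:(\mathbb Z/M)^2\ra D$ such that
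$\tau(0,0)=\delta_0$ and $(\tau(p),\tau(p+e_i))\in H_i$ for all $p$ and $i$.
\end{definition}

\begin{proposition}\label{domino}
Let $j\geq1$. Given a domino system and $n\geq2$ in unary, it is $j$-$\NE$-hard to
decide whether there is a tiling of side $\exp_j(n)/2$.
\end{proposition}

\begin{proof}
Theorem 6.1.2 of \cite{BGG} associates to a nondeterministic one-tape machine,
suitably normalized, a set of tiles and an efficiently computable map from inputs
to words of tiles. If an input is accepted in time $t$, every torus of side larger
than a polynomial in $t$ and the input length can be tiled with this word at the
start of the bottom row. If the input is rejected, no such torus can. To prescribe
the word by a single tile, add a copy of each of its successive letters, and
require each copy but the last to have the next copy on its right.
\end{proof}

We fix a domino system and an integer $N\geq2$, and first express tiling by
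constraints on a de Bruijn graph.

\begin{definition}
Let $\Sigma=\{0,1\}^2\cup\{\#\}$, where we write $0$ for $(0,0)$, and let
$\Lambda=\{*,\bot\}\cup(D\times\{0,1\})^2$. A label
$\lambda=((\delta_1,\kappa_1),(\delta_2,\kappa_2))$ is {\it active}. For
$\delta\in D$ let $\hat\delta=((\delta,1),(\delta,1))$. Let $R$ be the set of the
$(\alpha,\lambda,\mu,\beta)\in\Sigma\times\Lambda\times\Lambda\times\Sigma$ that
satisfy the following three conditions.
\begin{enumerate}
\item[(R1)] If $\lambda=*$ and $\beta=\#$, then $\mu=\hat\delta_0$.
\item[(R2)] If $\lambda$ is active and $\alpha=\beta=\#$, then $\mu=\hat\delta$
for some $\delta$ such that $(\delta_1,\delta)\in H_1$ and
$(\delta_2,\delta)\in H_2$.
\item[(R3)] If $\lambda$ is active and neither $\alpha$ nor $\beta$ is $\#$, then
$\mu$ is active. Moreover $\mu_i=(\delta_i,\alpha_i\kappa_i)$ for each $i$ such
that $\beta=\alpha+\kappa_ie_i$ in $(\mathbb Z/2)^2$.
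\end{enumerate}
A map $\varphi:\Sigma^N\ra\Lambda$ is a {\it correct labelling} if it takes the
value $*$ exactly at $0^N$ and
$(\alpha,\varphi(\alpha w),\varphi(w\beta),\beta)\in R$ for all
$\alpha,\beta\in\Sigma$ and $w\in\Sigma^{N-1}$.
\end{definition}

\begin{proposition}\label{labelling}
There is a correct labelling if and only if there is a tiling of side $2^{N-1}$.
\end{proposition}

\begin{proof}
We read a word of length $m$ over $\{0,1\}^2$ as a point of $(\mathbb Z/2^m)^2$,
least significant digits first.

Let $\varphi$ be correct. By (R1), $\varphi(0^{N-1}\#)=\hat\delta_0$. Every word
with exactly one $\#$ is reached from $0^{N-1}\#$ by steps
$\alpha w\mapsto w\beta$ of the forms considered in (R2) and (R3). So it has an
active label. By (R2), for each point $p$ we have
$\varphi(p\#)=\widehat{\tau(p)}$ for some tile $\tau(p)$. Starting from $p\#$,
make $N-1$ steps with $\beta=\alpha+\kappa_ie_i$. By (R3) these steps add $e_i$ to
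$p$, with $\kappa_i$ as the carry, and preserve the $i$-th tile. They end at
$\#(p+e_i)$, and (R2) gives $(\tau(p),\tau(p+e_i))\in H_i$.

Conversely, let $\tau$ be a tiling. For a word $v\#u$ with exactly one $\#$, let
$$\varphi(v\#u)_i=(\tau((u-e_i)\,v),\ \kappa_i),$$
where $u-e_i$ is computed modulo $2^{|u|}$, and $\kappa_i=1$ exactly when all the
$i$-th digits of $u$ are $0$. Let $\varphi(0^N)=*$, and label the other words
$\bot$. Conditions (R1) and (R2) hold because $\tau$ is a tiling. For (R3),
consider a step from $\alpha v\#u$ to $v\#u\beta$ with
$\beta=\alpha+\kappa_ie_i$. Then $u\beta-e_i=(u-e_i)\alpha$, so the $i$-th tile is
unchanged. The $i$-th digits of $u\beta$ are all $0$ exactly when
$\alpha_i\kappa_i=1$.
\end{proof}

Next we express correct labellings by a matching problem whose right-hand side is
very large.

\begin{definition}
We let:
\begin{align*}
\Gamma_0=[&\fa U:\Prop;\ \fa P:U\ra\Prop;\ \fa z,z':U;\ \fa\pi:U\ra U\ra U;\\
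&\fa g:U\ra U\ra U\ra U\ra U\ra U;\\
&\fa c,d:(x:U)(P~x);\ \fa K:(x:U)(P~x)\ra U]
\end{align*}
The arguments of $g$ are indexed by $\Sigma$, with $0$ first. A {\it tree of depth
$m$} is a complete tree of symbols $g$, so its leaves are indexed by $\Sigma^m$.
We write $B_m(x,y)$ for the tree of depth $m$ with the leaf $x$ at $0^m$ and the
leaf $y$ elsewhere. Note that
$$B_{m+m'}(x,y)=B_m(B_{m'}(x,y),B_{m'}(y,y)).$$

Let $F$ and $E$ be unknowns of type $U\ra\dots\ra U$, with arguments indexed by
$\Lambda$ and by $R$ respectively. Let $\bar x$ be a sequence of variables
$x_{\lambda\alpha}$, for $\lambda\in\Lambda$ and $\alpha\in\Sigma$. We let:
\begin{align*}
u&=\big(\pi~~(E~(x_{\lambda\beta})_{(\alpha,\lambda,\mu,\beta)\in R})
 ~~(E~(x_{\mu\alpha})_{(\alpha,\lambda,\mu,\beta)\in R})\big)\\
v&=\big(\pi~~(F~(g~(x_{\lambda\beta})_{\beta\in\Sigma})_{\lambda\in\Lambda})
 ~~(g~(F~(x_{\mu\alpha})_{\mu\in\Lambda})_{\alpha\in\Sigma})\big)\\
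\Delta_0&=[\ex F;\ \ex E;\ \ex f:(\bar x:U)(P~u)\ra(P~v)]
\end{align*}
Let $u_0$ and $v_0$ be $u$ and $v$ with all the variables $\bar x$ replaced by
$z$, and let $\bar z=z,\dots,z$. For terms $X,Y,Z$ of type $U$, let
$C=(\pi~B_1(Z,Z)~B_1(Z,Z))$ and consider the equations:
\begin{align}
(F~\text{[$z$ at the index $*$, $z'$ elsewhere]})&=X\\
(F~\text{[$z'$ at the index $*$, $z$ elsewhere]})&=Y\\
(K~v_0~(f~\bar z~(c~u_0)))&=(K~C~(c~C))\\
(K~v_0~(f~\bar z~(d~u_0)))&=(K~C~(d~C))
\end{align}
Using $\pi$, we gather the four left-hand sides into one term $a_0$ and the four
right-hand sides into one term $\Phi(X,Y,Z)$. Finally we let
$$\Phi_N=\Phi(B_N(z,z'),B_N(z',z),B_N(z,z)).$$
\end{definition}

\begin{proposition}\label{large}
Let $\Gamma'$ extend $\Gamma_0$ by universal variables. The problem
$\langle\Gamma'\Delta_0,a_0,\Phi_N\rangle$ has a solution if and only if there is
a correct labelling.
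\end{proposition}

\begin{proof}
For $\varphi:\Sigma^N\ra\Lambda$, let $F_\varphi$ be the function of
$(y_\lambda)_{\lambda\in\Lambda}$ that returns the tree of depth $N$ with the leaf
$y_{\varphi(w)}$ at $w$. If $\sigma F=F_\varphi$, the two components of $\sigma v$
are trees of depth $N+1$. Their leaves at $\alpha w\beta$ are, respectively,
\begin{equation}\label{leaves}
x_{\varphi(\alpha w)\beta}\qquad\text{and}\qquad x_{\varphi(w\beta)\alpha}.
\end{equation}

If $\varphi$ is correct, let $\sigma F=F_\varphi$. Let $\sigma E$ return the tree
of depth $N+1$ whose leaf at $\alpha w\beta$ is its argument of index
$(\alpha,\varphi(\alpha w),\varphi(w\beta),\beta)$. Then $\sigma u=\sigma v$ and
$\sigma u_0=\sigma v_0=C$. With $\sigma f=[\bar x:U][p:(P~\sigma u)]p$ we obtain a
solution.

Conversely, let $\sigma$ be a solution. We use Proposition \ref{replace}
throughout. By (1), the body of $\sigma F$ is a tree of depth $N$. Every leaf
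changes between (1) and (2), so every leaf is an argument of $F$. Hence
$\sigma F=F_\varphi$ for some $\varphi$, and by (1) this map takes the value $*$
exactly at $0^N$.

Write $\sigma f=[\bar x:U][p:(P~\sigma u)]s$. By (3) and (4), the atom $s$ has one
instance with head $c$ and another with head $d$. So its head is one of
$\bar x,p$. It is not one of $\bar x$, since these are replaced by $z$. Hence
$s=p$, and comparing types gives $\sigma u=\sigma v$.

The variables $\bar x$ are not free in $\sigma E$. So the body of $\sigma E$ is a
tree of depth $N+1$ whose leaves are arguments of $E$. By (\ref{leaves}), the
index of the leaf at $\alpha w\beta$ is
$(\alpha,\varphi(\alpha w),\varphi(w\beta),\beta)$. This quadruple is therefore in
$R$, and $\varphi$ is correct.
\end{proof}

It remains to avoid writing $\Phi_N$. We first describe it by an iteration.

\begin{proposition}\label{iterate}
Let $k\geq2$. There are variables $\bar h$, whose types $\bar A$ are simple types
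over $U$ of order at most $k-1$, terms $\bar S(\bar h):\bar A$ and
$b_0(\bar h):U$, and closed terms $\bar t_0:\bar A$, all depending only on $k$,
with the following property. If $\bar t_{j+1}=\bar S(\bar t_j)$ for all $j$, then
for all $n\geq2$
$$b_0(\bar t_n)=\Phi_N\qquad\text{where } N=\exp_{k-2}(n).$$
\end{proposition}

\begin{proof}
For $k=2$ we take four variables of type $U$ and let:
$$\bar S(\bar h)=(B_1(h_1,h_2),\ B_1(h_2,h_2),\ B_1(h_3,h_4),\ B_1(h_4,h_4))$$
$$\bar t_0=(z,z',z',z)\qquad\qquad b_0(\bar h)=\Phi(h_1,h_3,h_4)$$
Then $\bar t_n=(B_n(z,z'),B_n(z',z'),B_n(z',z),B_n(z,z))$.

For $k\geq3$, let $\iota_2=U\ra U\ra U$ and $\iota_{j+1}=\iota_j\ra\iota_j$, so
that $\iota_j$ has order $j$. We define terms $q_j:\iota_j$ by:
$$q_2=[x:U][y:U]B_1(x,y)\qquad
q_3=[h:\iota_2][x:U][y:U](h~(h~x~y)~(h~y~y))$$
$$q_j=[h:\iota_{j-1}][x:\iota_{j-2}](h~(h~x))\qquad(j\geq4)$$
Write $q^m(t)$ for $q$ applied $m$ times to $t$. The term $q_3$ doubles the depth,
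so $q_3^m(q_2)=[x:U][y:U]B_{2^m}(x,y)$. For $j\geq3$ we have
$(q_{j+1}^m(q_j)~q_{j-1})=q_j^{2^m}(q_{j-1})$. By induction,
$$(q_k^n(q_{k-1})~q_{k-2}~\dots~q_2)=[x:U][y:U]B_N(x,y).$$
We take one variable $h:\iota_{k-1}$ and write $h'=(h~q_{k-2}~\dots~q_2)$, which
is $h$ when $k=3$. We let $S(h)=(q_k~h)$, $t_0=q_{k-1}$ and
$b_0(h)=\Phi((h'~z~z'),(h'~z'~z),(h'~z~z))$.
\end{proof}

\begin{definition}
For $i=1,\dots,n$ we let:
\begin{align*}
T_i(\bar h)&=(P~~b_{i-1}(\bar S(\bar h)))\\
\Gamma_i&=[\fa c_i,d_i:(\bar h:\bar A)T_i(\bar h);\
 \fa G_i:(\bar h:\bar A)T_i(\bar h)\ra U]\\
b_i(\bar h)&=(\pi~(G_i~\bar h~(c_i~\bar h))~(G_i~\bar h~(d_i~\bar h)))\\
\Delta_i&=[\ex y_i,y_i':(P~a_{i-1});\ \ex f_i:(P~a_{i-1})\ra U]\\
a_i&=(\pi~(f_i~y_i)~(f_i~y_i'))
\end{align*}
and $\Gamma=\Gamma_0\Gamma_1\dots\Gamma_n\Delta_0\Delta_1\dots\Delta_n$.
\end{definition}

\begin{proposition}\label{hide}
The problem $\langle\Gamma,a_n,b_n(\bar t_0)\rangle$ has a solution if and only if
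the problem $\langle\Gamma_0\dots\Gamma_n\Delta_0,a_0,b_0(\bar t_n)\rangle$ has
one.
\end{proposition}

\begin{proof}
Let $1\leq i\leq n$ and $\bar t=\bar t_{n-i}$. We compare the equations
$$\sigma a_{i-1}=b_{i-1}(\bar S(\bar t))\qquad\text{and}\qquad
\sigma a_i=b_i(\bar t).$$
The proposition follows by making this comparison for each $i$ in turn.

Suppose $\sigma$ is well-typed up to $\Delta_{i-1}$ and satisfies the first
equation. Then $(P~\sigma a_{i-1})=T_i(\bar t)$. We extend $\sigma$ by:
$$\sigma y_i=(c_i~\bar t)\qquad \sigma y_i'=(d_i~\bar t)\qquad
\sigma f_i=[p:T_i(\bar t)](G_i~\bar t~p)$$
This extension is well-typed and satisfies the second equation.

Conversely, suppose $\sigma$ is well-typed and satisfies the second equation.
Write $\sigma f_i=[p:(P~\sigma a_{i-1})]s$. Then:
$$s[p\la\sigma y_i]=(G_i~\bar t~(c_i~\bar t))\qquad\qquad
s[p\la\sigma y_i']=(G_i~\bar t~(d_i~\bar t))$$
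The atom $s$ has type $U$, so it is not $p$. Hence its head is $G_i$. Its last
argument has one instance with head $c_i$ and another with head $d_i$, so this
argument is $p$. Thus $\sigma y_i=(c_i~\bar t)$. Comparing the types of these two
terms gives the first equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Given a domino system and $n$, we build $\langle\Gamma,a_n,b_n(\bar t_0)\rangle$.
By Propositions \ref{labelling} to \ref{hide}, it has a solution if and only if
there is a tiling of side $2^{N-1}=\exp_{k-1}(n)/2$. This question is
$(k-1)$-$\NE$-hard by Proposition \ref{domino}.

The unknowns have order at most $2$ and the other variables have order at most
$k$. The blocks $\Delta_0$ and $\Delta_1$ have size polynomial in $|D|$ and are
typed without conversion. The other blocks and the terms $a_n$ and $b_n(\bar t_0)$
have, in long normal form, a size bounded in terms of $k$. So do the types that
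are computed in checking them. Hence the problem is built and checked in
polynomial time. For $k=2$ it contains no abstraction.
\end{proof}

\section{Proof of the Upper Bound}

In this section the calculus is $\lambda P$ and $k\geq2$ is fixed. Each expression
comes with the declarations of the variables in whose scope it lies. Declarations
that are never used play no role.

\begin{definition}
Let $r=(x~t_1~\dots~t_p)$ be a well-shaped atom, with
$x:(y_1:T_1)\dots(y_p:T_p)T_0$. We let
$$I(r)=(T_1\ra\dots\ra T_p\ra T_0)[\bar y\la\bar t\,],$$
without normalizing, and we write $J(r)=T_1'\ra\dots\ra T_p'\ra T_0'$ for its
$\beta$-normal form.

The {\it descendants} of an expression $e$ form the least set that contains $e$
and is closed under taking subexpressions and under $r\mapsto J(r)$.
\end{definition}

We use the usual {\it type test} for the canonical forms of LF \cite{HHP}. The
atom $r$ has type $T'_0$ provided that each $t_i$ has type $T'_i$. An abstraction
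$[\bar x:\bar T]r$ has type $(\bar x:\bar T)T_0'$. Annotations and products are
tested recursively, and types are compared up to renaming of bound variables. In a
well-formed context this test is sound and complete. It reads only the
declarations of the variables that occur in the tested expression.

\begin{definition}
We compute $J(r)$ by the standard evaluator. A call receives an expression and an
environment $\rho$, which maps some variables to pairs of an object and an
environment.
\begin{itemize}
\item If the expression is $(y~\bar u)$ and
$\rho(y)=\langle[\bar x:\bar A]r',\rho'\rangle$, the evaluator calls itself on
$r'$, with $\rho'$ extended by $x_i\mapsto\langle u_i,\rho\rangle$.
\item Otherwise it writes the root node, giving fresh names to bound variables,
and calls itself on each child with $\rho$.
\end{itemize}
The first call is on $T_1\ra\dots\ra T_p\ra T_0$, with
$y_i\mapsto\langle t_i,\emptyset\rangle$. The {\it cost} of $r$ is the number of
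calls. The running time is polynomial in the cost and in the sizes of $r$ and of
the type of $x$.
\end{definition}

Taking all descendants together would give a bound that is one exponential too
large. The next proposition bounds them one at a time.

\begin{proposition}\label{size}
Let $\Gamma$ and $e$ be well-shaped and of total size $n$. Suppose that the shapes
of all their variables have order at most $k$. Then the size of every descendant
of $e$, and the cost of every atom among them, is at most
$L=\exp_{k-1}(n^{O(1)})$.
\end{proposition}

\begin{proof}
{\it Marked terms.} We consider the terms given by
$$r::=\Prop~|~(x~\bar t)\langle r\rangle~|~(t~\bar t)~|~(x:r)r
\qquad\qquad t::=[\bar x:\bar r]r$$
They are simply typed by shapes, and every term $r$ has type $o$. An empty block
is omitted. In a {\it redex} $(t~\bar t)$ the block of $t$ is not empty, and the
{\it degree} of the redex is the largest order of a variable in this block. In
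$(x~\bar t)\langle m\rangle$ we call $m$ a {\it mark}. Substitution acts inside
marks, except that the mark of an occurrence of $x$ is dropped when this
occurrence is replaced. Erasing all the marks of $w$ gives an ordinary term
$\|w\|$, and erasure commutes with substitution.

A marked term is {\it coherent} if each subterm $(x~\bar t)\langle m\rangle$,
including those inside marks, satisfies
$$\|m\|=_\beta I((x~\|\bar t\,\|)),$$
where $I$ is computed from the erased declaration of $x$. The operation $I$
commutes with the substitution of variables other than $x$, when this substitution
is also applied to the declarations. So coherence is preserved by substituting
coherent terms. It is also preserved when the components of a declared type are
replaced by $\beta$-convertible ones.

We write $|w|$ for the size of $\|w\|$, and $\mathsf h(w)$ for the height of $w$
with its marks. We write $\mathsf c(w)$ for the maximum of $|w|$ and of $|m|$ over
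all the marks $m$ in $w$, at any depth.

\medskip\noindent{\it The initial marking.} For
$x:(y_1:T_1)\dots(y_p:T_p)T_0$ we let
$$(x~\bar t)^\circ=(x~\bar t^\circ)
\big\langle\,([\bar y:\bar T^\circ](T_1^\circ\ra\dots\ra T_p^\circ\ra T_0^\circ)
~~\bar t^\circ)\,\big\rangle,$$
and we let $^\circ$ commute with the other constructions. List the occurrences of
atoms in the text of $\Gamma,e$ in the order in which they end. The arguments of
an atom and the declaration of its head contain only earlier atoms. So the
definition is well-founded, and each atom of the list adds $O(n)$ to the height.
The term $e^\circ$ is coherent and its erasure is $e$. Its redexes have degree at
most $k-1$, and
$$\mathsf h(e^\circ)=O(n^2),\qquad \mathsf c(e^\circ)=O(n).$$

\medskip\noindent{\it Developments.} We define $w^\bullet$ by
$([\bar x:\bar A]r~~\bar t)^\bullet=r^\bullet[\bar x\la\bar t^\bullet]$, and let
$^\bullet$ commute with the other constructions, marks included. Then
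$\|w^\bullet\|=_\beta\|w\|$. By induction on $w$ and the remarks above,
$w^\bullet$ is coherent if $w$ is. Substituting for a variable of order at most
$j$ creates only redexes of degree at most $j-1$, and none if $j=1$. So if the
redexes of $w$ have degree at most $j$, those of $w^\bullet$ have degree at most
$j-1$.

Let $r'=r[\bar x\la\bar t\,]$ and $\ell=1+\max_i|t_i|$. A mark of $r'$ is either
an instance of a mark of $r$ or a mark of some $t_i$. Hence:
$$|r'|\leq\ell\,|r|\qquad
\mathsf h(r')\leq \mathsf h(r)+\max_i\mathsf h(t_i)\qquad
\mathsf c(r')\leq\max\{\ell\,\mathsf c(r),\ \max_i\mathsf c(t_i)\}$$
By induction on $w$ these inequalities give:
$$1+|w^\bullet|\leq2^{|w|}\qquad
\mathsf h(w^\bullet)\leq2^{\mathsf h(w)}\qquad
\mathsf c(w^\bullet)\leq2^{\mathsf c(w)\mathsf h(w)}$$
To check the last one, write $\mathsf c=\mathsf c(w)$ and
$\mathsf h=\mathsf h(w)$. If $w$ is a redex $([\bar x:\bar A]r~~\bar t)$, then
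$\mathsf c(r^\bullet)$ and the $\mathsf c(t_i^\bullet)$ are at most
$2^{\mathsf c(\mathsf h-1)}$, and $1+|t_i^\bullet|\leq2^{\mathsf c}$. In the other
cases we use $|w^\bullet|\leq2^{\mathsf c}$ and the induction hypothesis on the
children.

So $k-1$ developments turn $e^\circ$ into a coherent term $e^*$ without redexes,
with $\|e^*\|=e$ and $\mathsf c(e^*)\leq\exp_{k-1}(n^{O(1)})$. By coherence and
the confluence of $\beta$, the erasure of each mark of $e^*$ is $J$ of the
erased atom that carries it. By induction, every descendant of $e$ is then the
erasure of a subterm of $e^*$, with the same declarations in scope. Its size is at
most $\mathsf c(e^*)$.

\medskip\noindent{\it Costs.} Declare new variables $O:\Prop$ and $\flat:O\ra O$.
A {\it padding} of an expression is obtained by wrapping each of its object atoms
in one or more applications of $\flat$. It is well-shaped. Pad $\Gamma$ and $e$
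with one $\flat$ at each object atom.

Take an atom $r$, and pad its arguments and the type of its head. The run of the
evaluator on the padded data is its run on $r$ with extra calls that write
$\flat$. Every other call on an object atom is made directly by one of these extra
calls. So the output is a padding of $J(r)$. Moreover, each call that writes
nothing is made by its own call writing $\flat$. So the cost of $r$ is at most
twice the size of this output.

By induction, every descendant of $e$ has a padding that is a descendant of the
padded $e$. The size bound, applied to the padded $\Gamma$ and $e$, therefore
bounds the costs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\langle\Gamma,a,b\rangle$ be a problem of $\M_k$ of size $n$, and let
$L\geq2$ be the bound of Proposition \ref{size}. That proposition also shows that
the typing of the input can be checked within the time allowed.

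Every occurrence of a family variable in $a$, in $b$ or in a type of $\Gamma$ is
the head of the final atom of the type of some variable, free or bound. All orders
are finite, so this family variable is universal. Hence the unknowns that occur
are objects $f:(\bar x:\bar A)B$, to which Proposition \ref{replace} applies.

\medskip\noindent{\it The algorithm.} Guess a set $V$ of such unknowns and, for
each $f\in V$, a well-shaped atom $s_f$ of size at most $L$. Let $\sigma_V$
replace each $f\in V$ by $[\bar x:\sigma_V\bar A]s_f$ and leave the other unknowns
alone. For an expression $e$ of the input, $\sigma_Ve$ is computed by the
replacements of Proposition \ref{replace} and has size at most $L^{|e|}$.

For each $f\in V$, from left to right, let $\Gamma_f$ be the part of $\Gamma$ that
precedes $f$. Test that $s_f$ has type $\sigma_VB$ in
$(\sigma_V\Gamma_f)[\bar x:\sigma_V\bar A]$, and reject if the cost of an atom
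exceeds $L$. Finally, test that $\sigma_Va=b$. All this takes time polynomial in
$L^n$, which is $\exp_{k-1}(n^{O(1)})$ because $k\geq2$.

If the algorithm accepts, an induction along $\Gamma$, using the substitution
lemma, shows that all the contexts used are well-formed and that $\sigma_V$ is
well-typed. So $\sigma_V$ is a solution.

\medskip\noindent{\it Small expressions.} Conversely, let $\sigma$ be a solution.
Consider an expression that is well-typed in $\sigma\Gamma$ extended by local
declarations. We call it {\it small} if its descendants have size at most $L$, the
atoms among them have cost at most $L$, and the only variables of $\sigma\Gamma$
that are free in them are closed variables of $\Gamma$. The descendants of a small
expression are small. The types of closed variables mention only closed variables
and are not changed by $\sigma$. So $b$ is small, by Proposition \ref{size}.

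\medskip\noindent{\it Claim 1. Let $s$ be well-typed in
$(\sigma\Gamma)[\bar x:\bar A]$, where the $A_i$ are atomic types. Let
$\theta=[\bar x\la\bar t\,]$ respect types. If $s\theta$ is small, then $s$ is
small.}

We show by induction that if $e$ is a descendant of $s$, then $e\theta$ is a
descendant of $s\theta$. The substitution $\theta$ creates no redex, so the step
to a subexpression is immediate. Consider the step from an atom $r$ to $J(r)$.
\begin{itemize}
\item If the head of $r$ is not among $\bar x$, then $J(r)\theta=J(r\theta)$. The
run of the evaluator on $r$ is its run on $r\theta$, cut short where it meets some
$x_i$. So the cost of $r$ is at most that of $r\theta$.
\item If $r=x_i$, then $J(r)=A_i$. The term $A_i\theta$ is the type of the atom
$t_i=r\theta$, so it is a subexpression of $J(t_i)$. The cost of $r$ is
$|A_i|\leq|A_i\theta|$.
\end{itemize}
Finally $|e|\leq|e\theta|$, and every variable of $\sigma\Gamma$ that is free in
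$e$ is free in $e\theta$. This proves the claim.

\medskip
Write $\sigma f=[\bar x:\sigma\bar A]s_f$ for each object unknown $f$ of $\Gamma$.
Let $V$ be the set of those $f$ for which $s_f$ is small.

\medskip\noindent{\it Claim 2. Let $e$ be a well-typed expression in $\Gamma$
extended by local declarations, occurring in the input. If $\sigma e$ is small,
then $\sigma_Ve=\sigma e$.}

We argue by induction on $e$. If $e=(f~\bar t)$ with $f$ an unknown, then
$\sigma e=s_f[\bar x\la\sigma\bar t\,]$, and $f\in V$ by Claim 1. If $x_i$ occurs
in $s_f$, then $\sigma t_i$ is a subexpression of $\sigma e$. So it is small, and
$\sigma_Vt_i=\sigma t_i$. The other $t_i$ are discarded by both substitutions. In
the remaining cases $\sigma$ and $\sigma_V$ keep the root of $e$, and the
induction hypothesis applies to its children. This proves the claim.

\medskip
We show that the algorithm accepts the guess $V,(s_f)_{f\in V}$. Since
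$\sigma a=b$ is small, Claim 2 gives $\sigma_Va=b$. Let $f\in V$. The type
$\sigma B$ of $s_f$ is a descendant of $s_f$, and so is the type $\sigma A_i$ of
each $x_i$ that occurs in $s_f$. By Claim 2, $\sigma_VB=\sigma B$, and
$\sigma_VA_i=\sigma A_i$ for these $i$. The other free variables of $s_f$ are
closed variables declared before $f$, whose types are changed by neither
substitution.

So the type test on $s_f$ reads the same declarations, and aims at the same type,
for $\sigma_V$ as for $\sigma$. It succeeds because $\sigma$ is well-typed. All
the costs are at most $L$ because $s_f$ is small.
\end{proof}

\section*{Conclusion}

Between objects of $\lambda P$, second order matching is thus complete for
$(k-1)$-$\NE$ when the other variables have order at most $k$. It is not
elementary when $k$ is unbounded, and it becomes undecidable with third order
unknowns \cite{Dowek}.

The decidability at second order rests on the recursive clause in the definition
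of a closed term. Suppose we only required that no unknown occur in $b$. For a
term-elementary unification problem $\langle\gamma,u_1,u_2\rangle$ in the sense of
\cite{Dowek}, extend $\gamma$ by $\pi$, $P$ and
$$[\fa c,d:(P~u_2);\ \fa G:(P~u_2)\ra U;\ \ex y,y':(P~u_1);\
\ex f:(P~u_1)\ra U].$$
By the argument of Proposition \ref{hide}, the equation
$(\pi~(f~y)~(f~y'))=(\pi~(G~c)~(G~d))$ has a solution exactly when $u_1$ and $u_2$
are unifiable. With this weaker definition, second order matching would be
undecidable by Goldfarb's theorem \cite{Goldfarb}.

We have proved the upper bound only in $\lambda P$, and our hard problems use a
number of universal variables that grows with $n$. We leave open the exact
complexity in the three larger calculi, and over a fixed signature.

\end{document}
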